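# Lagrange multipliers in mixed-integer optimal control: bracket qualifications and feasibility beyond all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint qualification is identified under which local minimizers of time-discretized mixed-integer control problems have asymptotic Lagrange multipliers, even when the constraint tolerance is far below the step size. Linear independence of constraint gradients does not suffice. The relevant condition is that long Lie brackets of the modes span the constraint space. It allows integer controls on a uniform grid of $N$ steps to meet terminal equality constraints within $N^{-r}$, for any $r$, with a number of switches independent of $N$. For analytic bracket-generating systems with exact flows, the condition is also necessary for almost every target. For generic analytic systems the accuracy improves to $\exp(-N^{\alpha})$. A tolerance $\delta$ then needs only polylogarithmically many steps, against the order $1/\delta$ guaranteed by rounding. The multipliers are also identified with sensitivities of the optimal value.

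**Keywords.** Mixed-integer optimal control, constraint qualifications, partial localization, approximate maximum principle, Lie brackets.

**AMS MSC.** 49M25, 90C11, 90C46, 93B03.

## 1 Introduction

Lagrangian methods for mixed-integer nonlinear programming presuppose that solutions have multipliers. De Marchi [7] developed such methods, with a notion of KKT-criticality based on the partial localization of [8] and with hybrid optimal control as the main application [17]. Two matters are left open in [7]. One is which constraint qualification makes a minimizer KKT-critical; the classical LICQ and MFCQ are suggested. The other is whether the multipliers are sensitivities. We answer both for switched systems with terminal equality constraints, in the limit of fine grids.

The difficulty is arithmetic. Integer controls on a grid reach finitely many points, so a descent direction of the relaxed problem may lead to no feasible point. The existing theory avoids this by tolerating violations at least as large as the step size $h$. Sum-up rounding and its variants guarantee violations $O(h)$ [13, 19], or of the order of the dwell time if one is imposed [23]. The approximate maximum principle of Mordukhovich and Shvartsman relaxes equality constraints by a tolerance $\delta$ with $h/\delta\to0$, and this consistency condition cannot simply be dropped [15, §6.4], [16]. Solvers usually run with $\delta\ll h$, which is the regime studied here.

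Given $N\in\mathbb N$, $h:=1/N$, an initial state $s_0\in\mathbb R^d$ and a target $b\in\mathbb R^m$, consider

$$
\begin{aligned}
\text{minimize}\quad&\varphi(s_N)+h\sum_{j=0}^{N-1}\sum_{i=1}^M z_{j,i}\,\ell_i(s_j)\qquad\text{over } s_1,\dots,s_N\in\mathbb R^d,\ z\in\mathcal Z_N\\
\text{subject to}\quad&s_{j+1}=\sum_{i=1}^M z_{j,i}F_i(s_j)\quad(0\le j<N),\qquad \|g(s_N)-b\|\le\delta_N .
\end{aligned}\tag{P$_N$}
$$

The set $\mathcal Z_N$ consists of *mode sequences*, namely binary arrays with $\sum_i z_{j,i}=1$, which we identify with step functions on $[0,1]$. The map $F_i$ advances $\dot s=f_i(s)$ by one step. A mode sequence has *dwell time* $\tau$ if each of its maximal constant stretches lasts at least $\tau$.

**Assumption 1.1.** Throughout,

- (a) $f_i,\ell_i,\varphi,g$ are $C^\infty$, and the $f_i$ are globally Lipschitz;
- (b) $F_i$ is a step of length $h$ of the exact flow, or of a fixed consistent explicit Runge–Kutta method;
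- (c) $\delta_N\to0$, and $\mathcal Z_N$ contains all mode sequences with dwell time $\tau_N$, where $\tau_N\to0$ is a positive multiple of $h$.

Item (b) includes the Euler scheme. Item (c) covers free switching ($\tau_N=h$). It also covers dwell times that shrink, and switching limits that grow, arbitrarily slowly.

### 1.1 Motivation, Outline and Contribution

For an integrator, the final state depends only on how often each mode is used, and very few points are reachable. When the modes do not commute, a Lie bracket of length $k$ offers a correction of size $h^k$. This suggests measuring regularity by long brackets. We obtain the following results.

- **Feasibility.** A bracket qualification yields violations $O(h^r)$ with a fixed dwell time. A generic condition on analytic systems yields $\exp(-\tau_N^{-\alpha})$. See Theorem 2.5, proved in Section 3.
- **Multipliers.** At these tolerances, local minimizers satisfy the Lagrangian conditions of [7] asymptotically (Theorem 2.7), with multipliers that are sensitivities (Theorem 4.4). LICQ alone is insufficient (Example 2.2).
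- **Sharpness.** Without the bracket qualification, accuracy stops at a finite order (Theorem 4.1 and Corollary 4.2).

Several ideas have precedents. Lattice and dense reachable sets of quantized systems at a fixed step size are studied in [1]. For the linear problem of one-bit quantization, accuracy of all orders is due to [5] and exponential accuracy to [11]. Lemma 3.1 uses Weyl differencing in many variables, in the spirit of [2]. Shrinking displacements by commutators is the idea behind the Solovay–Kitaev theorem [6], and it appears for analytic diffeomorphisms in [10]. Inverse-free versions of that theorem for matrix groups are given in [3, 18]. Here the group is infinite-dimensional, the generators tend to the identity, and time is bounded and cannot be reversed.

### 1.2 Notation and Preliminaries

Constants $c,C>0$ do not depend on $N$, and $O(h^\infty)$ means $O(h^n)$ for every $n$. For vector fields we set $[X,Y]:=DX\,Y-DY\,X$, and for maps $[u,v]:=u\circ v\circ u^{-1}\circ v^{-1}$. A *bracket of length $k$* is an iterated Lie bracket of $k$ of the fields $f_i$, with repetitions allowed. The span of the values at $s$ of all brackets of length **at least** $k$ is denoted by $\mathcal D_k(s)$.

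A *relaxed control* is a measurable map $\omega$ from $[0,1]$ to the unit simplex of $\mathbb R^M$. Its trajectory solves $\dot s_\omega=\sum_i\omega_if_i(s_\omega)$, $s_\omega(0)=s_0$, and we write

$$J(\omega):=\varphi(s_\omega(1))+\int_0^1\sum_i\omega_i\ell_i(s_\omega)\,dt,\qquad G(\omega):=g(s_\omega(1)).$$

We use the following standard facts, cf. [20]. Relaxed controls form a compact metrizable set in the weak\* topology. Weak\* convergence of controls implies convergence of costs and uniform convergence of trajectories and adjoints, also for their discrete versions as $N\to\infty$. The maps $J,G$ are $C^1$ on $L^\infty$. For $\lambda\in\mathbb R$ and $y\in\mathbb R^m$, the gradient of $\lambda J+\langle y,G\rangle$ has components

$$H_i:=\lambda\ell_i(s_\omega)+\langle p,f_i(s_\omega)\rangle,$$

where $-\dot p=\sum_i\omega_i(\lambda\nabla\ell_i+Df_i^\top p)$ and $p(1)=\lambda\nabla\varphi+Dg^\top y$ along $s_\omega$.

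## 2 Optimality Concepts

### 2.1 Partial Localization and Criticality

Following [7, 8], neighborhoods restrict the real variables and leave the integer ones free. Since (P$_N$) has finitely many feasible points, the radius is kept fixed as $N$ grows.

**Definition 2.1.** A feasible point $x=(s,z)$ is a *$\Delta$-local minimizer* if no feasible $(s',z')$ with $\max_j\|s_j'-s_j\|\le\Delta$ has lower cost.

Let $\mathcal L$ be $\lambda$ times the objective of (P$_N$), plus

$$\langle y,g(s_N)\rangle+\sum_j\Big\langle p_{j+1},\sum_iz_{j,i}F_i(s_j)-s_{j+1}\Big\rangle .$$

The criticality measure of [7] is

$$\Psi(x,\Delta):=\max\big\{\langle\nabla_x\mathcal L,x-x'\rangle\ \big|\ x'=(s',z'),\ z'\in\mathcal Z_N,\ \max\nolimits_j\|s'_j-s_j\|\le\Delta\big\}.$$

With $\lambda=1$, a feasible $x$ is $\varepsilon$-KKT-critical in the sense of [7, Definition 2.7] for $\varepsilon=\max\{\Psi(x,\Delta),2\delta_N\}$. Indeed, every $y$ is normal to the tolerance ball at one of its points.

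**Example 2.2** (LICQ gives no multipliers). Take $d=m=1$, $g(s)=s$, $s_0=b=0$, $\varphi=0$, free switching, $\delta_N=h^2/2$, and

$$(f_1,f_2,f_3)=(0,1,-\sqrt2),\qquad(\ell_1,\ell_2,\ell_3)=(1,0,0).$$

If modes 2 and 3 are used $n_2$ and $n_3$ times, not both zero, then

$$|s_N|=h\,\frac{|n_2^2-2n_3^2|}{n_2+\sqrt2\,n_3}\ge \frac{h^2}{\sqrt2}>\delta_N .$$

So staying in mode 1 is the only feasible choice, and it is the global minimizer. The terminal constraint is inactive there, and the dynamics satisfy LICQ in the real variables alone.

Let $\lambda=1$ and let $y,p$ be arbitrary. Keep the states, and select mode 2 where $p_{j+1}\le0$ and mode 3 elsewhere. Each step contributes at least $h$, so $\Psi\ge1$ for every radius and every $N$. ∎

The example is in the spirit of the counterexamples in [15, §6.4]. Its bound does not depend on the states. Hence the unconditional statement [7, Theorem 2.8] also needs a further hypothesis when integer variables enter the dualized constraints.

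### 2.2 Qualification Conditions and Lagrangian Analysis

The first kind of regularity is classical. Define the weak\* continuous gap

$$\Gamma(\omega;\lambda,y):=\int_0^1\Big(\sum_i\omega_iH_i-\min_iH_i\Big)dt\ \ge0 ,$$

which vanishes exactly when Pontryagin's principle holds with $(\lambda,y)$.

**Definition 2.3.** A relaxed control $\omega$ is *normal* if $\Gamma(\omega;0,y)>0$ for all $y\ne0$. A *schedule* is a finite list of modes with positive real durations summing to one. It is *regular* if the derivative of $G$ with respect to the durations, at fixed total time, is surjective.

Normality is a weak\* open property. By separation, it is equivalent to Robinson's condition

$$0\in\operatorname{int}\{DG(\omega)(\omega'-\omega)\mid\omega'\text{ relaxed}\}.\tag{1}$$

The control of Example 2.2 is normal, so a second kind of regularity is needed.

**Definition 2.4.** Let $k,K\ge2$. The *bracket qualification* $\mathrm{BQ}_k$ holds at $s$ if

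$$Dg(s)\,\mathcal D_k(s)=\mathbb R^m .$$

The *jet qualification* $\mathrm{JQ}_K$ holds at $s$ if the second-order Taylor polynomials (2-jets) at $s$ of the brackets of lengths $2,\dots,K$ span all polynomial vector fields of degree at most two.

Both are open conditions, and the second is generic (Proposition 4.3). For $f_i(s)=As+b_i$, the space $\mathcal D_k$ is the image under $A^{k-1}$ of the controllable subspace generated by the differences $b_i-b_l$. Thus a controllable linear system with $g=\mathrm{id}$ satisfies $\mathrm{BQ}_k$ exactly when $A$ is invertible.

**Theorem 2.5.** *Let a regular schedule with $G=b$ be given, and let $\varepsilon>0$.*

*(a) Suppose that $\mathrm{BQ}_k$ holds at its endpoint, and let $r<k$. There is $\tau>0$ such that, for all large $N$, some mode sequence with dwell time $\tau$ satisfies*
$$\|g(s_N)-b\|\le h^r .$$

*(b) Suppose instead that the $f_i$ are analytic near $s_0$ and that $\mathrm{JQ}_K$ holds at $s_0$. There is $\alpha=\alpha(d,K)>0$ such that, for all large $N$, some mode sequence with dwell time $\tau_N$ satisfies*
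$$\|g(s_N)-b\|\le\exp(-\tau_N^{-\alpha}).$$

*In both cases the mode sequence differs from the schedule on a set of measure at most $\varepsilon$.*

With free switching, (b) attains a small tolerance $\delta$ once $N\ge(\log(1/\delta))^{1/\alpha}$. There are only $M^N$ mode sequences, so order $\log(1/\delta)$ steps are needed to serve any set of targets of positive measure.

We defer the proof to Section 3 and first derive the multiplier rule. Call a relaxed control $\omega$ *qualified* if one of the following holds:

- $\delta_N\ge h^r$, and $\mathrm{BQ}_k$ holds at $s_\omega(1)$, for some $r<k$;
- $\delta_N\ge\exp(-\tau_N^{-\alpha})$, and the hypotheses of Theorem 2.5(b) on the $f_i$ hold.

**Lemma 2.6.** *Every normal qualified $\omega$ with $G(\omega)=b$ is the weak\* limit of mode sequences $z^N$ feasible for (P$_N$).*

*Proof.* By (1), there are relaxed controls $\omega^0,\dots,\omega^m$ such that the vectors $DG(\omega)(\omega^l-\omega)$ span $\mathbb R^m$ and sum to zero. Put $\omega_\theta:=\omega+\sum_l\theta_l(\omega^l-\omega)$. The map $\theta\mapsto G(\omega_\theta)$ is a submersion near $0$, and $(1,\dots,1)$ is tangent to its level set at $0$. So $G(\omega_{\bar\theta})=b$ for some arbitrarily small $\bar\theta$ with positive entries. For $\theta$ near $\bar\theta$, $\omega_\theta$ is a relaxed control.

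Divide $[0,1]$ into $n$ equal intervals $I$. On each, run the modes in turn for the durations $\int_I\omega_{\theta,i}$. These are affine in $\theta$ and nonnegative near $\bar\theta$, so each is positive there or identically zero; drop the latter.

On $I$, both this flow and the relaxed flow equal $\mathrm{id}+\sum_i(\int_I\omega_{\theta,i})f_i+O(n^{-2})$ in $C^1$ with respect to $(s,\theta)$. By Gronwall's inequality, the endpoint maps differ by $O(1/n)$ in $C^1$. For large $n$, some $\theta_n\to\bar\theta$ therefore gives a regular schedule with $G=b$.

Thus $\omega$ is a weak\* limit of such schedules. Since $\mathrm{BQ}_k$ is open, Theorem 2.5 applies to them, and a diagonal argument concludes. ∎

**Theorem 2.7.** *Fix $\Delta>0$. Along some sequence $N\to\infty$, let $x^N=(s^N,z^N)$ be $\Delta$-local minimizers of (P$_N$) whose controls converge weak\* to a qualified $\bar\omega$. Then there are $(\lambda,y)\ne0$ with $\lambda\in\{0,1\}$, and uniformly bounded costates $p^N$, such that*

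$$\sup_{\Delta'>0}\Psi(x^N,\Delta')\to0 .$$

*If $\bar\omega$ is normal, then $\lambda=1$, and $x^N$ is $\varepsilon_N$-KKT-critical with $\varepsilon_N\to0$.*

*Proof.* Note that $G(\bar\omega)=b$. If $\bar\omega$ is not normal, then $\Gamma(\bar\omega;0,y)=0$ for some $y\neq0$.

Otherwise, let $\omega$ be a relaxed control close to $\bar\omega$ in $L^\infty$ with $G(\omega)=b$. It is normal and qualified, and its trajectory is within $\Delta/2$ of $s_{\bar\omega}$. The feasible points given by Lemma 2.6 eventually compete with $x^N$ in Definition 2.1, so $J(\bar\omega)\le J(\omega)$. Hence $\bar\omega$ is a local minimizer of the relaxed problem. Under (1), the multiplier rule [24] gives $y$ with $D(J+\langle y,G\rangle)(\bar\omega)(\omega-\bar\omega)\ge0$ for all relaxed $\omega$. This says $\Gamma(\bar\omega;1,y)=0$.

In either case, define $p^N$ by the discrete adjoint equation $\nabla_s\mathcal L=0$. Then $\Psi$ does not depend on the radius, and $p^N\to p$ uniformly. Moreover,

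$$\partial\mathcal L/\partial z_{j,i}=\langle p^N_{j+1},s^N_j\rangle+h\,(H_i(jh)+o(1))$$

uniformly in $j$. The first term is the same for all modes, so

$$0\le\Psi\le h\sum_j\Big(\sum_iz^N_{j,i}H_i(jh)-\min_iH_i(jh)\Big)+o(1)\ \longrightarrow\ \Gamma(\bar\omega;\lambda,y)=0.\qquad∎$$

## 3 Feasibility on the Grid

### 3.1 Polynomial Accuracy with a Fixed Dwell Time

We first show that a sufficiently nonlinear equation has very accurate solutions on every fine lattice.

**Lemma 3.1.** *Given $m,K\in\mathbb N$ and a real $r\ge1$, there is $Q\in\mathbb N$ with the following property. Let $E_h,E$ be smooth maps from an open subset of $\mathbb R^n$ to $\mathbb R^m$, with $E_h\to E$ in $C^\infty$ as $h\to0$. Let $E(t^*)=0$, with $DE(t^*)$ surjective. Suppose there are finitely many tuples $(V_1,\dots,V_{k-1})$ of integer $n\times Q$ matrices, each with its own $k\in(r,K]$, such that every $\xi\in\mathbb R^m$ satisfies, for one of them,*

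$$\big\|D^k\langle\xi,E\rangle(t^*)[V_1a_1,\dots,V_{k-1}a_{k-1},\,\cdot\,]\big\|\ge c\|\xi\|\prod_{l}\|a_l\|\qquad\forall a_1,\dots,a_{k-1}\in\mathbb R^Q.\tag{2}$$

*Then every neighborhood of $t^*$ contains, for all small $h$, a point $t\in h\mathbb Z^n$ with $\|E_h(t)\|\le h^r$.*

*Proof.* Let $\eta:=(\lfloor r\rfloor+1-r)/4$, so that $0<\eta\le1/4$ and $r+4\eta\le k$. Take a smooth $w\ge0$ with $w(t^*)>0$, supported in a small ball about $t^*$. For small $h$, $DE_h$ is uniformly surjective on this ball, and every average of $D^kE_h$ over it satisfies (2) with $c/2$. Define

$$S(\xi):=h^n\sum_{t\in h\mathbb Z^n}w(t)\,e^{\mathrm i\langle\xi,E_h(t)\rangle}.$$

We use one standard estimate. Let an amplitude be supported in the ball and bounded in $C^\infty$. On its support, let a phase have gradient of norm at least $c\kappa$ and all derivatives $O(\kappa)$, where $\kappa\le h^{-1+\eta}$. Integration by parts bounds the oscillatory integral by $O((1+\kappa)^{-A})$ for every $A$. By Poisson summation, its Riemann sum over $h\mathbb Z^n$ differs from it by $O(h^\infty)$.

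This covers $\|\xi\|\le h^{-1+\eta}$ directly. For $h^{-1+\eta}\le\|\xi\|\le h^{-r-\eta}$, choose the tuple in (2) and define $R$ by

$$\|\xi\|(hR)^{k-1}=h^{-1+2\eta}.$$

Then $hR\to0$ and $R\ge h^{-\eta/k}$. Let $a_1,\dots,a_{k-1}$ be independent, each the difference of two independent uniform points of $\{1,\dots,\lceil R\rceil\}^Q$. Averaging over lattice translates and applying the Cauchy–Schwarz inequality, $k-1$ times, gives

$$|S(\xi)|^{2^{k-1}}\le C\,\mathbb E\,|S_a|.$$

Here $S_a$ is a Riemann sum whose amplitude is a product of translates of $w$. Its phase is the iterated difference of $\langle\xi,E_h\rangle$ with steps $hV_la_l$. Writing this difference as an integral of $D^{k-1}\langle\xi,E_h\rangle$ and using (2), we see that the standard estimate applies with

$$\kappa=\|\xi\|\prod_l(h\|a_l\|)\le Ch^{-1+2\eta}.$$

If all $\|a_l\|\ge Rh^{\eta/k}$, then $\kappa\ge h^{-1/4}$ and $S_a=O(h^\infty)$. The complementary event has probability at most $k(3h^{\eta/k})^Q$. For $Q$ large in terms of $m,r,K$, we obtain $|S(\xi)|\le Ch^{m(r+\eta)+1}$. So the integral of $|S|$ over this range of $\xi$ is $O(h)$.

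Let $\chi\ge0$ be smooth, supported in the unit ball, with integral one. By Fourier inversion,

$$h^{n-rm}\sum_{t\in h\mathbb Z^n}w(t)\,\chi\big(h^{-r}E_h(t)\big)=(2\pi)^{-m}\int\hat\chi(h^r\xi)\,S(\xi)\,d\xi .$$

The range $\|\xi\|>h^{-r-\eta}$ contributes $O(h^\infty)$. By dominated convergence on the lowest range, the right side tends to the density at $0$ of the image of $w\,dt$ under $E$. This density is positive by the coarea formula. Hence some term on the left is nonzero. ∎

*Proof of Theorem 2.5(a).* Fix $r'$ with $\max\{r,1\}<r'<k$. Choose brackets $Y_1,\dots,Y_m$, of lengths at least $k$, such that the vectors $Dg\,Y_\mu$ form a basis of $\mathbb R^m$ at the endpoint. Take $Q$ from Lemma 3.1 for $r'$ and the largest of these lengths.

Consider one of the brackets, $Y$, and let $k$ now denote its length. Replace its $l$-th entry by the corresponding flow for time $\theta_l$, and each Lie bracket by a commutator. The resulting map $C_Y(\theta)$ is a composition of flows whose signed durations $\pm\theta_l$ sum to zero. It is the identity whenever some $\theta_l=0$, and

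$$C_Y(\theta)=\mathrm{id}+\theta_1\cdots\theta_k\,(Y+O(\|\theta\|)).$$

For each such $Y$ and each $\mathbf j\in\{1,\dots,Q\}^{k-1}$, append to the schedule a copy of the list of modes in $C_Y$. All new durations are independent variables. Eliminate one old duration by fixing the total time, and collect the remaining ones in $t\in\mathbb R^n$. Let $E(t)$ be the value of $g-b$ at the endpoint. Allowing negative durations, $E$ is smooth near the point $t^\circ$ that represents the original schedule, where all new durations vanish.

We verify (2) at $t^\circ$. Fix $Y$, vectors $a_1,\dots,a_{k-1}\in\mathbb R^Q$ and an array $a_k\in\mathbb R^{Q^{k-1}}$. Give copy $\mathbf j$ the durations of $C_Y(a_{1,j_1},\dots,a_{k-1,j_{k-1}},a_{k,\mathbf j})$, and leave the other variables unchanged. This displaces $t^\circ$ by $\sum_{l\le k}V_la_l$, with integer matrices $V_l$, and does not change the eliminated duration. The expansion of $C_Y$ gives

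$$D^kE(t^\circ)[V_1a_1,\dots,V_ka_k]=\langle a_k,\,a_1\otimes\dots\otimes a_{k-1}\rangle\;Dg\,Y .$$

Given $\xi$, choose $Y$ with $|\langle\xi,Dg\,Y\rangle|\ge c\|\xi\|$ and take $a_k=a_1\otimes\dots\otimes a_{k-1}$. This proves (2).

Condition (2) persists near $t^\circ$, with a smaller constant. By regularity and the implicit function theorem, there is $t^*$ arbitrarily close to $t^\circ$ at which all durations are **positive**, $E(t^*)=0$, and $DE(t^*)$ is surjective.

Finally, backward error analysis [12, §IX.1] provides smooth fields $f_i+hf_{i,2}+\dots+h^{k}f_{i,k+1}$ whose time-$h$ flows agree with $F_i$ up to $O(h^{k+1})$ on compact sets. Define $E_h$ with these fields. Then $E_h\to E$ in $C^\infty$. Each $t\in h\mathbb Z^n$ near $t^*$ is a mode sequence with a fixed positive dwell time, and $g(s_N)-b=E_h(t)+O(h^k)$. Lemma 3.1 with exponent $r'$ completes the proof. ∎

### 3.2 Stretched Exponential Accuracy

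Write $\tau:=\tau_N$, and call the maps $\Phi_i:=F_i^{\tau/h}$ *letters*. For large $N$, the $\Phi_i^{\pm1}$ are $e^{C\tau}$-Lipschitz diffeomorphisms of $\mathbb R^d$. A *word* $w$ is a composition of letters and their inverses. Its *duration* is $\tau$ times its length, and its *displacement* is $X_w:=w-\mathrm{id}$. It is *positive* if it has no inverses, and *balanced* if its exponents sum to zero. Only positive words are controls.

Under the hypotheses of Theorem 2.5(b), $\Phi_i=\mathrm{id}+\tau f_i+O(\tau^2)$ holomorphically on a complex ball about $s_0$. On a smaller fixed ball, every word of small duration $T$ is therefore holomorphic, with displacement $O(T)$.

The plan is to build balanced words with displacements of all scales and directions, and then to realize these displacements as differences of positive words. Two lemmas prepare this.

**Lemma 3.2.** *Let $X,Y$ be holomorphic on a complex ball of radius $\rho$ and bounded by $A,B\le c\rho$, for a small constant $c$. On the concentric ball of radius $\rho/2$,*

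$$[\mathrm{id}+X,\mathrm{id}+Y]=\mathrm{id}+[X,Y]+O\big(AB(A+B)/\rho^2\big),\qquad [X,Y]=O(AB/\rho).$$

*Proof.* The displacement of $[\mathrm{id}+\zeta X,\mathrm{id}+\zeta'Y]$ is holomorphic and $O(\rho)$ for $|\zeta|\le2c\rho/A$ and $|\zeta'|\le2c\rho/B$. It vanishes when $\zeta\zeta'=0$, and its coefficient at $\zeta\zeta'$ is $[X,Y]$. Apply Cauchy's estimates. ∎

The next lemma removes inverses by a volume argument of Følner type [9].

**Lemma 3.3.** *Let $\mathcal U$ be a set of boundedly many balanced words of length at most $n_0$. Let $L\ge1$, with $n_0L\tau$ sufficiently small. For every $x$ in a fixed bounded set, there are a point $s$ and positive words $V$ and $U_u$ ($u\in\mathcal U$), of a common length at most $Cn_0L$, such that*

$$\|s-V(x)\|\le2e^{-2L},\qquad\|u(s)-U_u(x)\|\le2e^{-2L}\quad(u\in\mathcal U).$$

*Proof.* Let $A_0$ be the ball of radius $e^{-2L}$ about $x$, and let $A_n:=\bigcup_i\Phi_i(A_{n-1})$. Choose $C$ so that the letters and their inverses change volumes by a factor at most $e^{C\tau}$. Put $\gamma_n:=\log(\operatorname{vol}A_n/\operatorname{vol}A_{n-1})+C\tau\ge0$. Then

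$$\operatorname{vol}\big(A_n\setminus\Phi_i(A_{n-1})\big)\le\gamma_n\operatorname{vol}A_n,\qquad\sum_{n\le1/\tau}\gamma_n=O(L),$$

the second bound because these $A_n$ are uniformly bounded.

Let $o(u,l)\in[-n_0,n_0]$ be the exponent sum of the first $l-1$ factors applied in $u$. The sum

$$\sum_{u,l}\gamma_{n+o(u,l)}+\sum_{|o|\le n_0}\gamma_{n+o}$$

has $O(n_0)$ terms. By averaging over $n_0<n\le C'n_0L$, with $C'$ large, it is at most $1/10$ for some $n$. For this $n$, $\operatorname{vol}A_{n+o}\le2\operatorname{vol}A_n$ whenever $|o|\le n_0$.

Apply $u$ to a point of $A_n$, one factor at a time. A letter maps $A_{n+o}$ into $A_{n+o+1}$. An inverse $\Phi_i^{-1}$ maps $A_{n+o}$ into $A_{n+o-1}$, except on $A_{n+o}\setminus\Phi_i(A_{n+o-1})$. Initial segments of $u$ change volumes by a factor at most $2$. So the points whose first exception occurs at factor $l$ have volume at most $4\gamma_{n+o(u,l)}\operatorname{vol}A_n$.

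These volumes sum to less than $\operatorname{vol}A_n$. As the words are balanced, some $s\in A_n$ has $u(s)\in A_n$ for all $u\in\mathcal U$. Every point of $A_n$ is within $2e^{-2L}$ of the image of $x$ under a positive word of length $n$. ∎

*Proof of Theorem 2.5(b).* Fix brackets $Y_1,\dots,Y_P$, of lengths $k_\mu\in[2,K]$, whose 2-jets form a basis near $s_0$. In particular, their values span $\mathbb R^d$. By Krener's theorem [14], there is a list of $d$ modes, with arbitrarily small positive durations, at which the endpoint from $s_0$ has rank $d$ as a function of the durations. Fix such a *prefix*, short in terms of $\varepsilon$ and the schedule, and let $\hat s$ be its endpoint. Set

$$\nu:=120K,\qquad\Lambda:=\tau^{-1/\nu},\qquad L:=\lceil\tau^{-2\alpha}\rceil .$$

The powers of $L$ below have exponents depending only on $d$ and $K$. We take $\alpha(d,K)$ so small that they are all $O(\Lambda^{1/4})$. Throughout, $N$ is large.

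*Step 1: a small family of words.* Call $a=\Lambda^{-i}$ an *amplitude* if $i$ is an integer in $[\nu/4,2\nu]$. Thus $\tau^2\le a\le\tau^{1/4}$. For $n:=\lceil a^{1/k_\mu}/\tau\rceil$, form the *base word* $\beta_{\mu,a}$ from $Y_\mu$ by replacing each field by the $n$-th power of its letter, and Lie brackets by commutators.

This word is balanced and has duration $O(\tau^{1/(4K)})=O(\Lambda^{-30})$. By Lemma 3.2, its displacement is $(n\tau)^{k_\mu}(Y_\mu+o(1))$ on a fixed complex ball about $\hat s$. Since $a^{1/k_\mu}\le n\tau\le2a^{1/k_\mu}$, the displacement is $O(a)$, and:

(∗) At real points near $\hat s$, every 2-jet of bounded norm is the 2-jet of some $\sum_\mu c_\mu X_{\beta_{\mu,a}}$ with $|c_\mu|\le C/a$.

Let $\mathcal W$ consist of the words obtained from a base word by at most $\log_2L$ operations $w\mapsto[[\beta,w],w]$, each with an arbitrary base word $\beta$. There are at most $2\nu P$ base words, so $\mathcal W$ has $O(L^{C})$ elements, with $C=C(d,K)$. An operation multiplies the length by six and adds four base words. Hence all durations are $O(L^3\Lambda^{-30})$.

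*Step 2: a point where all these words vary slowly.* We claim that there is a real point $s^*$ within $O(\Lambda^{-1/3})$ of $\hat s$ such that, with $|w|:=\|X_w(s^*)\|$,

$$w\in\mathcal W,\ |w|\ge e^{-2L}\quad\Longrightarrow\quad\|X_w\|\le2|w|\ \text{ on the complex ball }B(s^*,1/\Lambda).\tag{3}$$

Replace each $X_w$ by its Taylor polynomial of degree $3L$ at $\hat s$. Within distance $O(\Lambda^{-1/3})$, the error is at most $e^{-3L}$.

A nonzero univariate polynomial $\pi$ of degree at most $3L$ satisfies $|\pi'|\le\Lambda^{2/3}|\pi|$, except within $3L\Lambda^{-2/3}$ of its roots. Consider the real cube of side $\Lambda^{-1/3}$ about $\hat s$. By Fubini's theorem, a polynomial of that degree in $d$ variables satisfies $|\partial_l\pi|\le\Lambda^{2/3}|\pi|$ for all $l$, outside a fraction $O(L^2\Lambda^{-1/3})$ of the cube.

Apply this to all components of the Taylor polynomials and all their partial derivatives. These are $O(L^C)$ polynomials, so some $s^*$ avoids all exceptional sets. At $s^*$, each derivative of order $n$ of a component $\pi$ is at most $\Lambda^{2n/3}|\pi(s^*)|$ in modulus. Taylor's formula gives $|\pi|\le e^{d\Lambda^{-1/3}}|\pi(s^*)|$ on $B(s^*,1/\Lambda)$, which proves (3).

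*Step 3: turning and squaring.* Let $w\in\mathcal W$ with $e^{-2L}\le|w|\le\Lambda^{-57}$. Let $\beta$ be a base word of amplitude $a$, and note that $a\le\Lambda^{-60}$. By (3) and Lemma 3.2,

$$
\begin{aligned}
X_{[\beta,w]}&=[X_\beta,X_w]+O(\Lambda^{-55}a|w|)=O(\Lambda a|w|)&&\text{on }B(s^*,1/(2\Lambda)),\\
X_{[[\beta,w],w]}&=[[X_\beta,X_w],X_w]+O(\Lambda^{-54}a|w|^2)=O(\Lambda^2a|w|^2)&&\text{at }s^*.
\end{aligned}\tag{4}
$$

Let $q$ be a unit vector and $e:=X_w(s^*)/|w|$. If $Z$ has the same 2-jet at $s^*$ as $\langle e,s-s^*\rangle q$, then $[Z,X_w](s^*)=|w|q$. If it has the same 2-jet as $\frac12\langle e,s-s^*\rangle^2q$, then $[[Z,X_w],X_w](s^*)=|w|^2q$. Combining these identities with (∗) and (4),

$$\max_\mu\big|\langle q,X_{[\beta_{\mu,a},w]}(s^*)\rangle\big|\ge ca|w|,\qquad\max_\mu\big|[[\beta_{\mu,a},w],w]\big|\ge ca|w|^2.\tag{5}$$

*Step 4: all scales.* For every integer $j\ge\nu/4$ with $\Lambda^{-j}\ge e^{-L}$, there is $w_j\in\mathcal W$ with

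$$\Lambda^{-j-1}\le|w_j|\le\Lambda^{-j+3}.\tag{6}$$

Any such word meets the requirements of Step 3. For $j\le2\nu$, a base word of amplitude $\Lambda^{-j}$ works, by (∗).

For $j>2\nu$, let $j':=\lfloor(j-\nu)/2\rfloor$ and use induction. Some $a=\Lambda^{-i}$, with an integer $i\in[\nu-2,\nu+7]$, puts $a|w_{j'}|^2$ within a factor $\Lambda^{1/2}$ of $\Lambda^{-j}$. By (4) and (5), one of the words $[[\beta_{\mu,a},w_{j'}],w_{j'}]$ satisfies (6). Since $j'\le j/2$ and $j\le L$, at most $\log_2L$ operations are used.

*Step 5: corrections by positive words.* Call $\sigma=\Lambda^{-j}$ a *scale* if $j$ is an integer and $e^{-L}\le\sigma\le\tau$. Take $a:=\Lambda^{-\nu/2}$ and $w:=w_{j-\nu/2-2}$, so that $\Lambda\sigma\le a|w|\le\Lambda^5\sigma$. Let $\mathcal U$ consist of the $2P$ words $[\beta_{\mu,a},w]^{\pm1}$.

By (4) and Cauchy's estimate, the displacement of $[\beta_{\mu,a},w]$ is $O(\Lambda^6\sigma)$ and varies by $o(\sigma)$ within distance $2\Lambda^{-8}$ of $s^*$. Also $X_{u^{-1}}=-X_u\circ u^{-1}$. By (5), for every real $s$ within $\Lambda^{-8}$ of $s^*$ and every unit $q$, some $u\in\mathcal U$ has $\langle q,X_u(s)\rangle\ge c\Lambda\sigma$.

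Now apply Lemma 3.3 at any $x$ within $\Lambda^{-9}$ of $s^*$. It gives positive words $V,U_u$ of a common duration $O(L^4\Lambda^{-30})$, and a point $s$ within $\Lambda^{-8}$ of $s^*$. The vectors $v_u:=U_u(x)-V(x)$ are within $4e^{-2L}$ of $X_u(s)$. Hence

$$\|v_u\|\le\Lambda^7\sigma\quad\text{for all }u,\qquad\max_u\langle q,v_u\rangle\ge\sigma\quad\text{for all unit }q.\tag{7}$$

We call this family a *window* of scale $\sigma$ at $x$, with default word $V$.

*Step 6: the default control.* Since $s^*\to\hat s$, we can adjust the prefix and round its durations so that its discrete endpoint $x_0$ is within $O(h)$ of $s^*$. Append $\lceil\Lambda^{16}\rceil$ windows of each scale, from the finest to the coarsest. Window $l$ is built at $x_{l-1}$, and $x_l$ is the image of $x_{l-1}$ under its default word.

There are at most $L$ scales, so the total duration is $O(L^5\Lambda^{-14})$. Thus all $x_l$ stay within $\Lambda^{-9}$ of $s^*$, as Step 5 requires. Moreover, the Lipschitz bounds $e^{C\tau}$ of all letters in the windows have product at most $2$.

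Let $x_n$ be the last of these points. The schedule is regular and the prefix is short. By the implicit function theorem, slightly changed durations therefore lead from $x_n$ to $g=b$ in the remaining time. Round them to the grid, and let $\Theta(s)$ be the value of $g$ after this discrete *suffix* started at $s$. Then $\Theta(x_n)=b+O(h)$. The map $\Theta$ is bounded in $C^2$, and $D\Theta(x_n)$ is uniformly surjective, because regularity makes $Dg$ surjective at the endpoint. So $\Theta(x_n+e_n)=b$ for some $e_n=O(h)$.

*Step 7: choosing the words backwards.* Suppose that $e_l$ is known and window $l$ has scale $\sigma$. If $\|e_l\|<\Lambda^{14}\sigma$, choose $W_l:=V$. Otherwise choose $W_l:=U_u$ with $\langle e_l,v_u\rangle\ge\sigma\|e_l\|$. In that case (7) gives

$$\|e_l-v_u\|^2\le\|e_l\|^2-\sigma\|e_l\|,\qquad\text{so}\qquad\|e_l-v_u\|\le\|e_l\|-\sigma/2 .$$

Define $e_{l-1}$ by $W_l(x_{l-1}+e_{l-1})=x_l+e_l$. Its norm is at most the Lipschitz bound of $W_l^{-1}$ times $\|e_l\|$ or $\|e_l-v_u\|$, respectively.

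Suppose the error is at most $2\Lambda^{15}\sigma$ on entering scale $\sigma$, as it is for $\sigma=\tau$. It cannot stay above $\Lambda^{14}\sigma$ for $\Lambda^{16}$ windows, since $4\Lambda^{15}\sigma-\Lambda^{16}\sigma/2<0$. Once below that level, it grows by a factor at most $2$. So the same hypothesis holds at the next scale $\sigma/\Lambda$.

By induction, $\|e_0\|\le2\Lambda^{15}e^{-L}$. The words $W_1,\dots,W_n$ map $x_0+e_0$ to $x_n+e_n$. Hence they map $x_0$ to within $2\|e_0\|$ of that point.

The prefix, these words and the suffix form a mode sequence with dwell time $\tau$, and

$$\|g(s_N)-b\|\le C\Lambda^{15}e^{-L}\le\exp(-\tau^{-\alpha}).$$

The inserted time and the changes of durations are small, so this sequence differs from the schedule on a set of measure at most $\varepsilon$. ∎

## 4 Further Characterizations

### 4.1 Necessity of the Bracket Qualification

If the bracket qualification fails, part of the constraint is governed by a nilpotent system. Such a system reaches only polynomially many points.

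**Theorem 4.1.** *Let the $f_i$ be analytic with $\mathcal D_1(s)=\mathbb R^d$ for all $s$, and let the $F_i$ be exact flows. There is $r$ with the following property. For almost every $b\in\mathbb R^m$ and all large $N$, every mode sequence with $\|g(s_N)-b\|\le h^r$ ends at a point where $\mathrm{BQ}_k$ holds for all $k$.*

*Proof.* By analyticity, the transport of a bracket $Y$ along the flow of $f_i$ is locally a convergent series in the fields $\operatorname{ad}_{f_i}^nY$. So the flows preserve each $\mathcal D_k$. By Chow's theorem they connect any two points, and hence $\mathcal D_k$ has constant rank. The decreasing sequence $\mathcal D_k$ is therefore equal to an involutive distribution $\mathcal D$ for all $k\ge k_*$, for some $k_*\ge2$.

Cover a compact set containing all trajectories by finitely many charts of a regular foliated atlas for $\mathcal D$. In such an atlas, a plaque meets at most one plaque of any other chart [4, §1.2].

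Since $[f_i,\mathcal D]\subseteq\mathcal D$, the $f_i$ project to fields on the space of plaques of each chart. Their brackets of length at least $k_*$ vanish. By Lie's theorem, the projected fields come from a local action of the free nilpotent Lie group of step $k_*-1$, with generators $X_1,\dots,X_M$.

Split $[0,1]$ at grid points into a fixed number of intervals. Take them so short that, on each, any trajectory stays in one chart and in the domain of this local action. The final plaque on an interval is then determined by the initial plaque and by the ordered product of the elements $\exp(hX_i)$ used.

These products are images of words of length at most $N$ in a fixed finitely generated nilpotent group. Such groups have polynomial growth [21], so there are $O(N^C)$ products. Counting over all intervals and choices of charts, all endpoints $s_N$ lie in $O(N^{C'})$ plaques.

An endpoint violating some $\mathrm{BQ}_k$ is a point where the restriction of $g$ to its plaque has rank less than $m$. By Yomdin's quantitative Sard theorem [22], the values of a smooth map on a cube at such points can be covered by $C\delta^{-(m-1/2)}$ balls of radius $\delta$. The constant depends only on the dimensions and on bounds for finitely many derivatives, so it is uniform over our plaques.

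The targets within $h^r$ of these values thus have measure $O(N^{C'-r/2})$. This is summable in $N$ for large $r$, and the Borel–Cantelli lemma concludes. ∎

For a prescribed final state this gives a dichotomy. Let $\mathcal R$ and $\mathcal R_N$ be the sets of endpoints of all schedules and all mode sequences, respectively.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1:*

*(i) If $\mathcal D_k(s_0)=\mathbb R^d$ for all $k$, then almost every $b\in\mathcal R$ satisfies $\operatorname{dist}(b,\mathcal R_N)=O(h^r)$ for every $r$.*

*(ii) Otherwise, there is $r$ such that almost every $b\in\mathbb R^d$ satisfies $\operatorname{dist}(b,\mathcal R_N)>h^r$ for all large $N$.*

*Proof.* Take $g=\mathrm{id}$, and recall that each $\mathcal D_k$ has constant rank. There are countably many lists of modes. By Sard's theorem, almost every $b\in\mathcal R$ is therefore reached by a regular schedule, and Theorem 2.5(a) gives (i). Theorem 4.1 gives (ii). ∎

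### 4.2 Genericity

**Proposition 4.3.** *Let $M\ge2$ and $s\in\mathbb R^d$. There is $K=K(d)$ such that $\mathrm{JQ}_K$ holds at $s$ unless the $(K+1)$-jets of $f_1,f_2$ at $s$ lie in a proper algebraic subset. Moreover, $\mathrm{JQ}_K$ at $s$ implies $\mathcal D_k(s)=\mathbb R^d$ for all $k$.*

*Proof.* Failure of $\mathrm{JQ}_K$ implies the vanishing of minors that are polynomial in these jets, so one example suffices. Centre the coordinates at the point, and put

$$\pi:=s_1^2\cdots s_d^2,\qquad f_1:=\sum_ll\,s_l\partial_l,\qquad f_2:=(1+\pi)\sum_l\partial_l .$$

The $2d$ fields $\partial_l$ and $\pi\partial_l$ are eigenvectors of $\operatorname{ad}_{f_1}$ with distinct nonzero eigenvalues. By Vandermonde's determinant, they lie in the span of $\operatorname{ad}_{f_1}^nf_2$ for $1\le n\le2d$. Bracketing $\pi\partial_l$ repeatedly with constant fields produces every monomial field of degree at most two.

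For the second claim, let $X$ be a bracket of length at least $k$ with $X(s)\ne0$. Take combinations $Z$ of brackets with the 2-jets used in Step 3 of Section 3.2. The values $[Z,X](s)$ then span $\mathbb R^d$, so $\mathcal D_{k+1}(s)=\mathbb R^d$. Induction concludes. ∎

### 4.3 Multipliers as Sensitivities

Let $v_N(b)$ be the optimal value of (P$_N$), and let $v(b):=\min\{J(\omega)\mid G(\omega)=b\}$. In Example 2.2, $v_N(0)=1$ for all $N$, although $v(0)=0$. Qualification removes this gap.

**Theorem 4.4.** *Suppose that the relaxed problem with target $\bar b$ is feasible and that all its solutions are normal and qualified. Then $v_N(b)\to v(b)$ for all $b$ near $\bar b$. If $v$ is differentiable at $\bar b$, then $y:=-\nabla v(\bar b)$ satisfies*

$$\lim_{N\to\infty}\big(v_N(b)-v_N(\bar b)\big)=-\langle y,b-\bar b\rangle+o(\|b-\bar b\|),$$

*and the conclusion of Theorem 2.7 holds with $(1,y)$ for every sequence of global minimizers with target $\bar b$.*

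*Proof.* The submersion $\theta\mapsto G(\omega_\theta)$ in the proof of Lemma 2.6 shows that $v$ is finite near $\bar b$ and upper semicontinuous at $\bar b$. So, as $b\to\bar b$, relaxed solutions accumulate weak\* only at solutions for $\bar b$. For $b$ near $\bar b$ they are therefore normal and qualified. Lemma 2.6 gives $\limsup v_N(b)\le v(b)$, and compactness gives $\liminf v_N(b)\ge v(b)$. The expansion follows.

Each solution $\bar\omega$ for $\bar b$ minimizes $J-v\circ G$ over all relaxed controls. Differentiating yields $\Gamma(\bar\omega;1,y)=0$. Every accumulation point of global minimizers of (P$_N$) is such a solution, so the last part of the proof of Theorem 2.7 applies. ∎

## 5 Concluding Remarks

For integer controls with tight terminal tolerances, the Lagrangian conditions of [7] hold asymptotically under two complementary hypotheses. Normality allows the relaxed problem to correct first-order errors. Long Lie brackets allow the grid to carry out these corrections accurately. For generic analytic systems with free switching, the consistency condition $h/\delta_N\to0$ can be replaced by $\delta_N\ge\exp(-N^\alpha)$.

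The results have limits. The multiplier rule is integrated over time, whereas that of [16] is pointwise, and it comes without a rate. The sequences of Theorem 2.5(a) can be found by enumerating polynomially many switching times, but Lemma 3.3 gives no efficient search. The exponent $\alpha$ is small, and we do not know whether it can approach one. Path constraints and state-dependent switching remain to be treated.
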